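# Integrated NOMA and Over-the-Air Aggregation of Gaussian Gradients: Asymptotically Exact Capacity Regions for Weak Learning Users

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much data non-orthogonal multiple access (NOMA) users can deliver while $K$ over-the-air federated learning (AirFL) users aggregate gradients on the same uplink. The model has a single-antenna receiver, fixed known gains, no feedback, independent Gaussian gradient entries, and one channel use per entry. Arbitrary block codes are allowed. Let $d$ be the normalized mean-squared error of the aggregate.

i) When the AirFL users have a common signal-to-noise ratio (SNR) $P$, the capacity region is determined up to a rate gap and a relative change in $d$ that vanish as $Pd\to0$, uniformly in $K$ and in the NOMA powers. It is attained by uncoded aggregation, successive interference cancellation, and time sharing.

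ii) For arbitrary gains and $d\le1/2$, the same scheme without time sharing is within an absolute constant of capacity if each NOMA user is at least as strong as each individual AirFL user. This gap vanishes when the NOMA SNRs also become large relative to the individual AirFL SNRs and to the scheme's interference-plus-noise level.

The converse improves on the cut-set bound by as much as $\frac12\ln K-O(1)$. It follows from two dimension-free entropy inequalities for sums of independent random vectors.

**Index Terms**—Non-orthogonal multiple access, over-the-air federated learning, capacity region, converse, Fisher information.

## I. Introduction

An uplink at the network edge may carry two kinds of traffic. Some devices send messages that must be decoded individually. Others hold gradients of which only the sum is needed. Ni, Liu, Eldar, Yang, and Tian [1] proposed serving both on one resource. A simultaneously transmitting and reflecting reconfigurable intelligent surface (STAR-RIS) makes the NOMA users strong and the AirFL users weak. The base station (BS) decodes and cancels the messages, and reads the uncoded sum from what remains. They call this successive signal processing (SSP). Recent work optimizes the powers, decoding order, and antenna positions of such receivers [2], [3]. These studies take the architecture as given, so they leave open whether another code could do much better.

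The information-theoretic literature gives partial answers. Without message users and with equal SNRs, uncoded transmission is optimal for a Gaussian sum at matched bandwidth, while lattice codes help under bandwidth expansion [4]. Other optimality conditions for uncoded transmission appear in [5], [6], and approximation results based on cut sets appear in [7]. A conflict between good computation codes and good multiple-access codes is established in [8]. The closest work is by Frey, Bjelaković, Gastpar, and Zhu [9]. They give inner and outer bounds for coexisting messages and sums of bounded worst-case values. Their outer bound is of cut-set type, and they leave tighter bounds open.

### A. Motivations and Challenges

Our aim is to find out when the architecture of [1] is optimal among all codes. There are two obstacles.

- **Structured interference:** Uncoded gradients act as noise on the messages. A sum of lattice points, however, can be decoded and removed without error. This sometimes beats SSP by an unbounded amount, so a converse has to identify when such structure is impossible.
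- **Pooled power:** A cut-set bound treats $K$ AirFL users of SNR $P$ as one encoder of SNR $KP$. For large $K$ it therefore permits accurate aggregation at no cost in rate. A central limit argument suggests otherwise, but the block length tends to infinity before $K$ does. The required estimates must be free of the dimension.

### B. Contributions and Organization

All results concern the model of Section II.

- **Asymptotically exact region:** For a common AirFL SNR $P$, we obtain a single-letter capacity region in the limit $Pd\to0$, at all NOMA SNRs. This is the regime in which the aggregate is much more accurate than a single user's link. When also $d\to0$ and $KPd\to\infty$, the limiting sum capacity has a closed form.
- **Optimality under the strong/weak ordering:** For arbitrary gains and $d\le1/2$, SSP is within 54 nats of capacity in every rate constraint whenever no AirFL user is stronger than any NOMA user. The AirFL users together may be arbitrarily stronger. The gap vanishes for sufficiently strong NOMA users.
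- **Entropy inequalities:** We show that a sum of individually weak signals which reveals a Gaussian sum accurately gains little entropy from added Gaussian noise. It therefore leaves little room for a message.

The proofs borrow the projection of scores onto independent summands from [10], [11], and the use of a Fisher-information-dependent noise flow from Stam [12]. Comparing a sum with its summands scale by scale follows the idea of Hochman's inverse theorem [13], which is formulated in fixed dimension. Conditioning on noisy observations is related to the decompositions of Eldan [14].

Section II gives the model, and Section III states the capacity results. Section IV develops the entropy inequalities. Section V concludes. The remaining proofs are in the appendices, and Table I lists the notation.

**Table I. Main Notation**

| Symbol | Meaning |
|---|---|
| $\mathcal N$, $\mathcal K$ | Sets of NOMA and AirFL users |
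| $P_A$, $R_A$, $X_A$, etc. | Sums over the users in a set $A$ |
| $P_{\max}$ | Largest SNR of an individual AirFL user |
| $G_T$ | Centered Gaussian vector of covariance $T$, independent of all else |
| $\ell(T)$ | $\frac12\ln\det T$ |
| $h$ | Differential entropy in nats, shifted so that $h(G_T)=\ell(T)$ |
| $J(\cdot)$ | Fisher information matrix |
| $T_{11}$, $T_{22}$ | Diagonal $n\times n$ blocks of a $2n\times2n$ matrix |

A scalar used as a matrix means that multiple of the identity. Monotonicity for matrices refers to the semidefinite order $\preceq$.

## II. System Model

### A. Network and Channel Model

Consider one training round with a fixed STAR-RIS configuration. User $u$ has combined channel $\bar h_u$ and power budget $\bar P_u$, and hence received SNR $P_u=|\bar h_u|^2\bar P_u/\sigma^2>0$. After phase compensation, one complex channel use is two real uses. Over $n$ real uses the BS receives

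$$Y=\sum_{i\in\mathcal N}X_i+\sum_{k\in\mathcal K}X_k+Z,\qquad \mathbb E\|X_u\|^2\le nP_u,\tag{1}$$

where $Z$ is standard Gaussian in $\mathbb R^n$. The surface enters only through the SNRs, so the results apply to each configuration separately. With equal budgets, the ordering in [1, (8)] gives $P_i\ge P_{\max}$ for all $i\in\mathcal N$.

### B. Codes and Capacity Region

NOMA user $i$ encodes a uniform message of rate $R_i$. AirFL user $k$ encodes a standard Gaussian gradient $S_k\in\mathbb R^n$. All messages and gradients are independent. The encoders are arbitrary and may use private randomness. There is no feedback.

The capacity region $\mathcal C(D)$ is the closure of the set of rate vectors for which some sequence of codes has vanishing message error probability and produces estimates $\hat V(Y)$ with

$$\limsup_{n\to\infty}\frac1n\mathbb E\Big\|\hat V-\sum_{k\in\mathcal K}S_k\Big\|^2\le D.\tag{2}$$

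The normalized mean-squared error (MSE) is $d=D/K$. The MSE of the average, used in [1], is $D/K^2$. The largest sum rate in $\mathcal C(D)$ is denoted by $C_{\rm sum}(D)$.

For comparison, the cut-set bound consists of the interference-free constraints $R_A\le\frac12\ln(1+P_A)$ and

$$R_A\le\tfrac12\ln(1+P_A+P_{\mathcal J})-\tfrac12\ln^+(|\mathcal J|/D),\qquad A\subseteq\mathcal N,\ \varnothing\ne\mathcal J\subseteq\mathcal K.\tag{3}$$

### C. Successive Signal Processing

In SSP, AirFL user $k$ sends $b_kS_k$. The BS decodes the messages, subtracts their codewords, and multiplies the remainder by a scalar $a$. The resulting MSE is

$$\mathrm{MSE}(a,b)=\sum_k(1-ab_k)^2+a^2.\tag{4}$$

Decoding errors add only $o(1)$, since codewords have energy $O(n)$. The least interference-plus-noise level compatible with $D$ is

$$\Lambda(D)=\min\big\{1+\|b\|^2:\ 0\le b_k\le\sqrt{P_k},\ \min_a\mathrm{MSE}(a,b)\le D\big\}.\tag{5}$$

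Such power control problems have threshold solutions [2], [15]. The interference is Gaussian, so $\mathcal C(D)$ contains all rate vectors with

$$R_A\le\tfrac12\ln\big(1+P_A/\Lambda(D)\big),\qquad A\subseteq\mathcal N.\tag{6}$$

Here mixing of decoding orders is allowed. We reserve the term *time sharing* for varying the powers within a block.

Suppose now that $P_k=P$ for all $k\in\mathcal K$ and $1/(1+KP)\le d\le1$. Equal amplitudes with $1+\|b\|^2=\lambda$ give MSE $K/\lambda$, and $\Lambda(D)=1/d$ by the Cauchy–Schwarz inequality. A time-sharing policy is a joint distribution of $\lambda\ge1$ and NOMA powers $q_i\ge0$ such that

$$\mathbb E\lambda\le1+KP,\qquad \mathbb E[1/\lambda]\le D/K,\qquad \mathbb Eq_i\le P_i.\tag{7}$$

Let $\mathcal T_\epsilon(D)$ be the set of nonnegative rate vectors for which some policy satisfies

$$R_A\le\mathbb E\,\tfrac12\ln(1+q_A/\lambda)+\epsilon\qquad\text{for all }A\subseteq\mathcal N.\tag{8}$$

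Finitely supported policies suffice by Carathéodory's theorem. Thus $\mathcal T_0(D)\subseteq\mathcal C(D)$.

## III. Capacity Analysis

### A. Asymptotically Exact Region

**Theorem 1 (Capacity region).** *For every $\epsilon>0$ there is $\gamma>0$, depending only on $\epsilon$, with the following property. If all AirFL users have SNR $P$, $1/(1+KP)\le d\le1$, and $Pd\le\gamma$, then for any number of NOMA users with any SNRs,*

$$\mathcal T_0(D)\subseteq\mathcal C(D)\subseteq\mathcal T_\epsilon\big((1+\epsilon)D\big).\tag{9}$$

*Proof:* See Appendix F. ∎

The theorem covers many low-power devices at fixed accuracy. It also covers devices of fixed power whose aggregate becomes more accurate as $K$ grows. The total SNR $KP$ is unrestricted.

**Corollary 1 (Closed-form sum capacity).** *Consider a sequence of systems with a common AirFL SNR in which $d\to0$, $Pd\to0$, $KPd\to\infty$, and $P_{\mathcal N}d\to x\in[0,\infty)$. Then*

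$$C_{\rm sum}(D)\to\max_{0<\theta\le1}\frac\theta2\ln\Big(1+\frac{x}{\theta^2}\Big)=\begin{cases}\alpha_*\sqrt x,&x\le x_*,\\ \frac12\ln(1+x),&x\ge x_*,\end{cases}\tag{10}$$

*where $x_*\approx3.92$ is the positive root of $\ln(1+x)=2x/(1+x)$ and $\alpha_*=\ln(1+x_*)/(2\sqrt{x_*})\approx0.402$.*

*Proof:* See Appendix F. ∎

For example, fix all SNRs and let $K\to\infty$ with $d=K^{-1/2}$. Once $PD\ge1+P_{\mathcal N}$, the cut-set bound permits the entire interference-free NOMA region. By Corollary 1, the true sum capacity tends to zero.

### B. Arbitrary Channel Gains

**Theorem 2 (Near-optimality of SSP).** *Let the SNRs be arbitrary, let $D\le K/2$, and let $R\in\mathcal C(D)$. Then (5) is feasible, and the following hold for every nonempty $A\subseteq\mathcal N$.*

*i) Without further conditions,*

$$R_A\le\frac12\ln\Big(1+\frac{P_A+P_{\max}}{\Lambda(D)}\Big)+53.\tag{11}$$

*ii) For every $\epsilon>0$ there is $\gamma>0$, depending only on $\epsilon$, such that $\max\{P_{\max},\Lambda(D)\}\le\gamma P_A$ implies*

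$$R_A\le\frac12\ln\Big(1+\frac{P_A}{\Lambda(D)}\Big)+\epsilon.\tag{12}$$

*Proof:* See Appendix G. ∎

In (11), the SNR of one AirFL user replaces the pooled SNR in (3). If $P_i\ge P_{\max}$ for every NOMA user, (6) and (11) differ by less than 54 nats. The constant is large and has not been optimized. Its significance is that it depends on no system parameter. For instance, take one NOMA user, all SNRs equal to $K\ge4$, and $D=2$. The cut-set bound is then $\frac12\ln(1+K)$, whereas (11) stays bounded.

The term $P_{\max}$ cannot be removed, as the next result shows.

**Corollary 2 (Sum capacity at all SNRs).** *If all AirFL users have SNR $P$ and $1/(1+KP)\le d\le1/2$, then*

$$-2\le C_{\rm sum}(D)-\tfrac12\ln\big(1+\min\{P_{\mathcal N},(P_{\mathcal N}+P)d\}\big)\le53.\tag{13}$$

*Proof:* See Appendix H. ∎

In this setting, coding the gradients can gain more than a bounded sum rate over SSP only when a single AirFL user is much stronger than all NOMA users together.

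## IV. Entropy Inequalities

### A. Setting and Statements

In this section and Appendices A–E, $(X_k,S_k)$, $1\le k\le K$, are arbitrary independent pairs in $\mathbb R^n\times\mathbb R^n$, with $S_k$ standard Gaussian. Fix positive weights $w_k$ that sum to one and satisfy $w_{\max}\le r\,w_{\min}$. Assume that

$$\mathbb E\|X_k\|^2\le n\gamma L\quad\text{for all }k,\qquad L>0,\quad0<\gamma\le1.$$

Put $U=\sum_kX_k$. Here $d$ denotes any upper bound on $\frac1n\mathrm{mmse}(\sum_k\sqrt{w_k}S_k\mid U+Z)$. Set $a_r=\frac32+\frac12\ln(20+10r)$ and $y_r=\max\{40,5a_r\}$.

**Theorem 3 (Accuracy forces smoothness).** *With $c_r=y_r+12$,*

$$h(U+G_{1+L})-h(U+Z)\le\frac n2\ln(1+Ld)+c_rn.\tag{14}$$

For $X_k=b\sqrt{w_k}S_k$ and the least valid $d$, equality holds with $c_r$ replaced by zero. The next theorem approaches this sharp form.

**Theorem 4 (Sharp form).** *For every $r\ge1$ and $\eta\in(0,1)$ there is $\gamma_0(r,\eta)>0$ such that the following hold when $\gamma\le\gamma_0$.*

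*a) Inequality (14) holds with $\eta$ in place of $c_r$.*

*b) If $Ld\le1$, there is a random matrix $\Gamma\succeq I$ with $\mathbb E\Gamma\preceq(1+\eta)(I+\operatorname{Cov}U)$ such that*

$$\mathbb E[\ell(\Gamma+L)-\ell(\Gamma+\eta L)]\le\frac n2\ln(1+Ld)+\eta n,\tag{15}$$

*and, for every $X$ independent of $(U,Z)$ with covariance $Q$,*

$$I(X;X+U+Z)\le\mathbb E[\ell(\Gamma+L+Q)-\ell(\Gamma+L)]+\frac n2\ln(1+Ld)+\eta n.\tag{16}$$

Theorem 3 is proved at the end of this section, and Theorem 4 in Appendix E.

### B. Basic Tools

We use the following standard facts for square-integrable vectors in $\mathbb R^p$ and $T\succ0$ [12], [16], [17]. Write $J=J(X+G_T)$.

1. The map $T\mapsto h(X+G_T)$ is continuously differentiable with gradient $J/2$, and $J$ is nonincreasing in $T$.
2. We have $T\preceq J^{-1}\preceq T+\operatorname{Cov}X$ and $\mathbb E\operatorname{Cov}(X\mid X+G_T)=T-TJT\preceq J^{-1}-T$.
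3. We have $\ell(J^{-1})\le h(X+G_T)\le\ell(T+\operatorname{Cov}X)$. The lower bound is Stam's isoperimetric inequality after a linear change of variables.
4. For independent $Y_1,\dots,Y_m$, the entropy power inequality gives $h(\sum_jY_j)\ge\frac p2\ln m+\frac1m\sum_jh(Y_j)$.

**Lemma 1 (Refined Stam inequality).** *Let $\xi_1,\dots,\xi_K$ be independent and square integrable, let $C\succ0$, and put $N=J(\sum_k\xi_k+G_C)^{-1}$. There are $B_0,\dots,B_K\succeq0$ with $\sum_{k=0}^KB_k\preceq N-C$ such that*

$$J(\xi_k+G_{\theta C})^{-1}\preceq\theta C+B_k+\theta^2B_0,\qquad0<\theta\le1,\quad1\le k\le K.\tag{17}$$

*Proof:* See Appendix A. ∎

**Lemma 2 (Determinant bound).** *If $M\succeq I_{2n}$, then*

$$\ell(M_{11}+L)-\ell(M)\le\tfrac12\operatorname{tr}\ln^+\!\big((1+L)M_{22}^{-1}\big)\le\ell(M_{22}+L)-\ell(M_{22}).\tag{18}$$

*Proof:* See Appendix B. ∎

### C. Noise Flow and Potential

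Stack each input with its gradient:

$$\xi_k=(X_k,\sqrt{w_kL}\,S_k)\in\mathbb R^{2n},\qquad\xi=\sum_k\xi_k.$$

The Gaussian bound on conditional entropy gives

$$h(\xi+G_I)-h(U+Z)\le\frac n2\ln(1+Ld).\tag{19}$$

For $s>0$, define

$$\Phi_s(T)=h(\xi+G_T)-h(U+G_{T_{11}+s}).\tag{20}$$

Up to the constant $\frac n2\ln s$, this is the entropy of $\xi+G_T$ conditioned on its first block plus $G_s$. Hence *conditioning both terms of (20) on side information independent of these noises cannot increase their difference.*

We add noise according to the flow

$$C(0)=I,\qquad C'(t)=N(t):=J(\xi+G_{C(t)})^{-1}.\tag{21}$$

The right side is continuous in $C$ and lies between $C$ and $C+\operatorname{Cov}\xi$. By Peano's theorem, a continuously differentiable solution exists on $[0,\infty)$, and we fix one. Fact 1 gives

$$h(\xi+G_{C(t)})=h(\xi+G_I)+nt.\tag{22}$$

The flow thus adds the most noise in the smoothest directions, at a fixed entropy cost.

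Let $\bar Q=\sum_kw_k\operatorname{Cov}X_k$ and $H=L+4\bar Q/\gamma$, so that $\operatorname{tr}(H-L)\le4nL$. For $\zeta\in[\gamma,1]$, define

$$F_k(T)=I(\xi_k;\xi_k+G_T),\qquad F=\sum_kw_kF_k,$$
$$\Psi_\zeta(T)=\ell(T)-\ell(T_{11}+\zeta H),\qquad g=F+\Psi_1.$$

These functions have three monotonicity properties.

- $F$ is nonincreasing.
- $\Psi_\zeta$ is nondecreasing. Indeed, it equals $-\ell(T^{-1}+\Pi)-\ell(\zeta H)$, where $\Pi=\operatorname{diag}((\zeta H)^{-1},0)$.
- $F+\Psi_\zeta$ is nondecreasing. Its gradient is $\frac12[\bar J-\operatorname{diag}((T_{11}+\zeta H)^{-1},0)]$, where $\bar J=\sum_kw_kJ(\xi_k+G_T)$. This is positive semidefinite because $\bar Q\preceq\zeta H$ and, by Fact 2 and convexity of the inverse,

$$\bar J\succeq\Big(T+\sum_kw_k\operatorname{Cov}\xi_k\Big)^{-1}\succeq\operatorname{diag}\big((T_{11}+\bar Q)^{-1},0\big).$$

Suppressing $t$, write

$$\theta_0=\sqrt{w_{\max}},\qquad N_\theta=(N^{-1}+\theta C^{-1})^{-1},\qquad\tilde N=N_{\theta_0}.$$

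Then $C/2\preceq\tilde N\preceq N$. Also write $E_k=\mathbb E\operatorname{Cov}(\xi_k\mid\xi_k+G_{\theta_0C})$.

The next lemma says that, unless $g$ grows quickly, a typical user carries little information between the noise levels $\theta_0C$ and $\varepsilon C$. The bound does not grow as $\theta_0\to0$, and this removes the dependence on $K$.

**Lemma 3 (Information between two scales).** *At every time,*

$$\sum_kE_k\preceq r\tilde N.\tag{23}$$

*For $\varepsilon\in[\theta_0,1]$ and $\zeta\in[\gamma,1]$, let*

$$\kappa(t)=F(\theta_0C)-F(\varepsilon C)+\Psi_\zeta(\varepsilon^2\tilde N)-\Psi_\zeta(\varepsilon^2N_\varepsilon).$$

*If $g(C(t))$ increases by $n\sigma$ over an interval of length $\delta$, the average of $\kappa/n$ over that interval is at most*

$$\tfrac32\zeta+12\sqrt{\varepsilon\big(\sigma+2+\ln(1/\varepsilon)\big)/\delta}.\tag{24}$$

*Proof:* See Appendix C. ∎

**Lemma 4 (Potential bound).** *For every $t>0$, $g(C(t))\ge-n\max\{y_r,480/t\}$.*

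*Proof:* See Appendix D. ∎

*Proof of Theorem 3:* Conditioning (20) on all users except $k$ gives

$$\Phi_L(T)\ge h(\xi_k+G_T)-\ell(T_{11}+L+\operatorname{Cov}X_k).$$

Averaging with weights $w_k$ and using concavity of $\ell$ yields $\Phi_L(T)\ge g(T)$. By (22) and $C(t)\succeq I$,

$$g(C(t))\le\Phi_L(C(t))\le\Phi_L(I)+nt.\tag{25}$$

Lemma 4 at $t=12$ now gives $\Phi_L(I)\ge-c_rn$. Together with (19), this proves (14). ∎

## V. Conclusions and Future Work

For independent Gaussian gradients on a single-antenna uplink, we identified conditions under which uncoded aggregation with interference cancellation is asymptotically optimal among all block codes. With a common AirFL SNR, time sharing gives the whole limiting region as $Pd\to0$. With arbitrary gains and $d\le1/2$, the strong/weak ordering of [1] guarantees a bounded gap for any number of users. Several questions remain open.

- **Finite systems:** The constant in (11) is large, and the thresholds $\gamma$ produced by the proofs are very small. Tight numerical bounds for small networks need further work.
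- **Strong AirFL users:** When AirFL users of widely different SNRs dominate the NOMA users, (11) still holds, but we have no matching scheme.
- **Other models:** Correlated gradients, multiple antennas, feedback, and coding across training rounds are not covered.

## Appendix A: Proof of Lemma 1

Let $G=G_C$ and $Y=\sum_k\xi_k+G$. The negative score of $Y$ is $\rho=C^{-1}\mathbb E[G\mid Y]$. The vector $\varphi=N\rho$ has mean zero and covariance $N$, and it satisfies $\mathbb E[\varphi G^\top]=C$. Therefore $\mathbb E[\varphi\mid G]=G+\varphi_0$, where $\varphi_0$ contains only Hermite polynomials of degree at least two.

Put $\varphi_k=\mathbb E[\varphi\mid\xi_k,G]-\mathbb E[\varphi\mid G]$ for $k\ge1$. Given $G$, these vectors are independent and centered. The remainder $\varphi-G-\sum_{k=0}^K\varphi_k$ has conditional mean zero given any pair $(\xi_k,G)$. All the terms are thus uncorrelated. With $B_k=\operatorname{Cov}\varphi_k$, we obtain $C+\sum_{k=0}^KB_k\preceq N$.

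Split $G=G'+G''$ into independent Gaussian vectors with covariances $\theta C$ and $(1-\theta)C$. The vector

$$\psi=\mathbb E[\varphi\mid\xi_k,G']=G'+\mathbb E[\varphi_0\mid G']+\mathbb E[\varphi_k\mid\xi_k,G']$$

is a function of $\xi_k+G'$, and its three terms are uncorrelated. Conditioning on $G'$ multiplies the variance of a degree-$j$ Hermite component by $\theta^j$. Hence

$$\operatorname{Cov}\psi\preceq\theta C+\theta^2B_0+B_k.$$

The negative score $\rho_k$ of $\xi_k+G'$ satisfies $\mathbb E[\psi\rho_k^\top]=\mathbb E[\psi G'^\top](\theta C)^{-1}=I$. The matrix Cauchy–Schwarz inequality gives $J(\xi_k+G')^{-1}\preceq\operatorname{Cov}\psi$, which proves (17).

## Appendix B: Proof of Lemma 2

Taking the Schur complement in $M-I\succeq0$, write

$$M=\operatorname{diag}(R,I)+\begin{bmatrix}A\\B\end{bmatrix}\begin{bmatrix}A\\B\end{bmatrix}^{\!\top},$$

where $R\succeq I$, $B=(M_{22}-I)^{1/2}$, and $A$ is square. With $\Omega=A^\top R^{-1}A$,

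$$\det M=\det R\,\det(M_{22}+\Omega),$$
$$\det(M_{11}+L)\le\det\big((1+L)R+AA^\top\big)=\det R\,\det(1+L+\Omega).$$

Let $M^+$ be $M_{22}$ with every eigenvalue below $1+L$ raised to $1+L$. Then

$$\ell(M_{11}+L)-\ell(M)\le\ell(M^++\Omega)-\ell(M_{22}+\Omega)\le\ell(M^+)-\ell(M_{22}).$$

This is the first inequality in (18). The second follows from $M^+\preceq M_{22}+L$.

## Appendix C: Proof of Lemma 3

Fix $\theta\in[\theta_0,1]$. Put $T=\theta C$ and $\Sigma=\bar J^{-1}-T\succeq0$. Convexity of the inverse, Lemma 1, and Fact 2 give

$$\Sigma\preceq\sum_kw_k(B_k+\theta^2B_0)\preceq\theta^2N,\qquad\Sigma_{11}\preceq\bar Q\preceq\zeta H/4.\tag{26}$$

At $\theta=\theta_0$, it follows that

$$\sum_kw_kE_k=T-T\bar JT\preceq\big(T^{-1}+(\theta_0^2N)^{-1}\big)^{-1}=w_{\max}\tilde N.$$

Dividing by $w_{\min}$ proves (23).

By (26), both $\Sigma^{1/2}(\theta^2N)^{-1}\Sigma^{1/2}$ and $4\Sigma^{1/2}\Pi\Sigma^{1/2}$ are at most $I$. Averaging them gives

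$$\Sigma\preceq\hat\Sigma:=\big((2\theta^2N)^{-1}+2\Pi\big)^{-1}.$$

Note that $\hat\Sigma\preceq2\theta^2N$ and $\hat\Sigma_{11}\preceq\zeta H/2$. Define

$$\nu=\operatorname{tr}\big[(T+\hat\Sigma)^{-1}\hat\Sigma\big]=\operatorname{tr}\big[\theta C^{-1}\big(\theta C^{-1}+\tfrac12N^{-1}+2\theta^2\Pi\big)^{-1}\big]\le2n.$$

For $\theta_0\le\theta\le\varepsilon$,

$$-\theta\,\partial_\theta F(\theta C)=\tfrac12\operatorname{tr}(I-\bar JT)\le\nu/2,$$
$$-\theta\,\partial_\theta\Psi_\zeta(\varepsilon^2N_\theta)=\tfrac12\operatorname{tr}\big[\theta C^{-1}(\theta C^{-1}+N^{-1}+\varepsilon^2\Pi)^{-1}\big]\le\nu.$$

Consequently,

$$\kappa\le\frac32\int_{\theta_0}^{\varepsilon}\nu\,\frac{d\theta}\theta.\tag{27}$$

We next bound $\nu$ by the growth of $g$. Let $\Delta=\bar J-\operatorname{diag}((T_{11}+H)^{-1},0)\succeq0$. Then

$$4\theta\,\partial_tg(\theta C)=2\theta^2\operatorname{tr}(\Delta N)\ge\operatorname{tr}(\Delta\hat\Sigma)\ge\nu-\operatorname{tr}\big[(T_{11}+H)^{-1}\hat\Sigma_{11}\big].$$

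Since $(T+\hat\Sigma)^{-1}\succeq\operatorname{diag}((T_{11}+H/2)^{-1},0)$, we also have $\operatorname{tr}[(2T_{11}+H)^{-1}\hat\Sigma_{11}]\le\nu/2$. Combining these bounds with $\hat\Sigma_{11}\preceq\zeta H/2$ gives

$$\nu\le8\theta\,\partial_tg(\theta C)+\zeta\chi,\qquad\chi=\operatorname{tr}\big\{\big[(T_{11}+H)^{-1}-(2T_{11}+H)^{-1}\big]H\big\}\ge0.\tag{28}$$

Diagonalizing $H^{-1/2}C_{11}H^{-1/2}$ shows that $\int_0^\infty\chi\,d\theta/\theta=n\ln2$ at every time.

The monotonicity of $g$ and $F$ gives $g(C)-n\ln(1/\theta)\le g(\theta C)\le g(C)$. Thus $g(\theta C(t))$ increases by at most $n(\sigma+\ln(1/\theta))$ over the interval. By (28) and $\nu\le2n$, the time average of $(\nu-\zeta\chi)/n$ is at most

$$\min\Big\{2,\frac{8\theta(\sigma+\ln(1/\theta))}\delta\Big\}\le4\sqrt{\frac{\theta(\sigma+\ln(1/\theta))}\delta}.$$

Under the probability measure $d\theta/(2\sqrt{\varepsilon\theta})$ on $(0,\varepsilon)$, the mean of $\ln(1/\theta)$ is $2+\ln(1/\varepsilon)$. By Jensen's inequality, the integral of the last bound against $d\theta/\theta$ over $(0,\varepsilon)$ is at most $8\sqrt{\varepsilon(\sigma+2+\ln(1/\varepsilon))/\delta}$. Substitution in (27) proves (24).

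## Appendix D: Proof of Lemma 4

Put $M=2\tilde N\succeq I$. Data processing and the Gaussian entropy bound give

$$F_k(\theta_0C)\ge I\big(\sqrt L\,S_k+G_{M_{22}};\,\xi_k+G_{\theta_0C}\big)\ge\ell(M_{22}+L)-\ell\big(M_{22}+(E_k)_{22}/w_k\big).$$

Average with weights $w_k$, and use concavity and (23):

$$F(\theta_0C)\ge\ell(M_{22}+L)-\ell(M_{22})-\frac n2\ln(1+r/2).$$

Since $\operatorname{tr}(H-L)\le4nL$,

$$\Psi_1(\tilde N)\ge\ell(M)-n\ln2-\ell(M_{11}+L)-\frac n2\ln5.$$

Lemma 2 therefore gives $F(\theta_0C)+\Psi_1(\tilde N)\ge-\frac n2\ln(20+10r)$.

Take $\varepsilon=\zeta=1$ in Lemma 3. As $N_1\preceq C$,

$$g(C)\ge F(C)+\Psi_1(N_1)\ge-\frac n2\ln(20+10r)-\kappa.$$

The function $x(t)=-g(C(t))/n$ is continuous and nonincreasing. Averaging over $[t_0,t_1]$ and applying (24) yields

$$x(t_1)\le a_r+12\sqrt{\frac{x(t_0)-x(t_1)+2}{t_1-t_0}}.$$

If $y=x(t_1)\ge y_r$ and $x(t_0)\le2y$, this implies

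$$t_1-t_0\le\frac{144(y+2)}{(0.8y)^2}\le\frac{240}y.$$

Now suppose that $x(t)=y\ge y_r$. Going backward from $t$, divide $[0,t]$ at times where $x$ equals $2y,4y,\dots$. There are finitely many pieces because $x(0)$ is finite. Their lengths sum to at most $\sum_{j\ge0}240/(2^jy)=480/y$. Hence $y\le480/t$.

## Appendix E: Proof of Theorem 4

We may assume that $\Phi_L(I)\le n$. Otherwise (19) proves part a) and forces $Ld>1$, so part b) is vacuous.

Let $\delta\in(0,1/2)$ be small in terms of $\eta$. All constants in $O(\delta)$ below are absolute. We construct a deterministic $T\succeq I$ and a random $\Gamma\succeq I$, with $\mathbb E\Gamma\preceq e^{3\delta}(I+\operatorname{Cov}U)$, such that

$$h(\xi+G_T)\le h(\xi+G_I)+3\delta n,\tag{29}$$
$$\Phi_s(T)\ge\mathbb E[\ell(\Gamma+L)-\ell(\Gamma+s)]-O(\delta)n\qquad(s\ge\eta L),\tag{30}$$
$$I(X;X+U+G_{T_{11}+L})\le\mathbb E[\ell(\Gamma+L+Q)-\ell(\Gamma+L)]+\delta n.\tag{31}$$

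These suffice. Indeed, (19), (29), and (30) give

$$0\le h(U+G_{T_{11}+s})-h(U+Z)\le\frac n2\ln(1+Ld)-\mathbb E[\ell(\Gamma+L)-\ell(\Gamma+s)]+O(\delta)n.$$

The choice $s=L$ proves part a), and $s=\eta L$ proves (15). Adding the case $s=L$ to (31) proves (16), because $h(X+U+Z)\le h(X+U+G_{T_{11}+L})$.

*1) Parameters.* Put $\sigma_0=y_r+960/\delta+2$. Choose $\varepsilon\in(0,1)$ so that $12\sqrt{\varepsilon(\sigma_0+2+\ln(1/\varepsilon))/\delta}\le\delta$. Set

$$m=\lceil(r+3)/(\delta\varepsilon^2)\rceil,\qquad j_0=\lceil2r/\delta^2\rceil,$$
$$\omega=\min\{\delta^3,\ \varepsilon^4/4,\ \delta/m,\ \delta^4/(j_0^2r^3)\},\qquad\gamma_0=\delta\eta\min\{1/m,\ \omega/r\}.$$

All of these depend only on $r$ and $\eta$.

*2) Few users.* If $w_{\max}>\omega$, then $K\le r/\omega$ and $\operatorname{tr}\operatorname{Cov}U\le n\delta\eta L$. Take $T=I$ and $\Gamma=I$. Then

$$h(\xi+G_I)\ge\frac n2\ln(1+L),\qquad h(U+G_{1+s})\le\frac n2\ln(1+s)+\delta n,$$

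which gives (30). Revealing $U$ gives (31), and (29) is immediate. From now on, assume that $w_{\max}\le\omega$.

*3) Choice of time.* By Lemma 4 and (25), $g(C(t))$ increases by at most $n\sigma_0$ on $[\delta,2\delta]$. Lemma 3 with $\zeta=\gamma$ supplies a time in this interval at which $\kappa\le3\delta n$. Fix that time.

Since $N_\varepsilon\preceq\tilde N$ and $\varepsilon^2N_\varepsilon\preceq\varepsilon C$, monotonicity gives

$$(F+\Psi_\gamma)(\varepsilon^2\tilde N)\ge F(\varepsilon C)+\Psi_\gamma(\varepsilon^2N_\varepsilon).$$

Therefore

$$\sum_kw_k\big[F_k(\theta_0C)-F_k(\varepsilon^2\tilde N)\big]\le3\delta n.\tag{32}$$

Every summand is nonnegative, because $\theta_0\le\varepsilon^2/2$ and $C\preceq2\tilde N$.

Let $T=C+\delta\tilde N$, so that $\delta\tilde N\preceq T\preceq3\tilde N$. Fact 1 and (22) prove (29). Integrating $C'\preceq C+\operatorname{Cov}\xi$ gives

$$T+\operatorname{Cov}\xi\preceq e^{3\delta}(I+\operatorname{Cov}\xi).\tag{33}$$

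Let $\mathcal G$ consist of the $m$ users with the largest values of $F_k(\varepsilon^2\tilde N)$, and let $\mathcal R$ be the remaining users. Then $w_{\mathcal R}\ge1-\delta$. Put $w_k'=w_k/w_{\mathcal R}$ for $k\in\mathcal R$.

*4) Side information that makes the remaining sum nearly Gaussian.* For $k\in\mathcal R$, let $W_k^{(j)}$ consist of $\xi_k+G_{\theta_0C}$ and $j$ further observations $\xi_k+G_{T/\sqrt K}$, all with independent noises. The numbers

$$u_j=\mathbb E\operatorname{tr}\big[T^{-1}\operatorname{Cov}(\xi_{\mathcal R}\mid W^{(j)})\big]$$

are nonnegative and nonincreasing, and $u_0\le2rn/\delta$ by (23). Hence some $j<j_0$ has $u_j-u_{j+1}\le\delta n$. Set

$$W=W^{(j)},\qquad M=T+\operatorname{Cov}(\xi_{\mathcal R}\mid W),\qquad\Gamma=M_{11}.$$

The required bound on $\mathbb E\Gamma$ follows from (33).

Given $W$, the users remain independent. Apply Lemma 1 to their conditional laws, with noise covariance $T$ and $\theta=K^{-1/2}$. Sum over $k\in\mathcal R$, using Fact 2 and $|\mathcal R|\theta^2\le1$. The conditional inverse Fisher information of $\xi_{\mathcal R}+G_T$ is then at least

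$$M'=T+\mathbb E\big[\operatorname{Cov}(\xi_{\mathcal R}\mid W^{(j+1)})\mid W\big].$$

We have $T\preceq M'\preceq M$, so $\ell(M)-\ell(M')\le\frac12\operatorname{tr}[T^{-1}(M-M')]$. Fact 3 gives

$$h(\xi_{\mathcal R}+G_T\mid W)\ge\mathbb E\ell(M)-\delta n.\tag{34}$$

The difference $\mathbb E\ell(M)-h(\xi_{\mathcal R}+G_T\mid W)$ is the mean relative entropy from the Gaussian with the same conditional mean and covariance. Projection and addition of Gaussian noise cannot increase it. Thus

$$h(X_{\mathcal R}+G_{T_{11}+L}\mid W)\ge\mathbb E\ell(\Gamma+L)-\delta n.$$

Revealing $(W,X_{\mathcal G})$ and applying the Gaussian entropy bound now proves (31).

*5) Information revealed about the gradients.* The chain rule gives

$$I(S_k;W_k)\le F_k(\theta_0C)+\tfrac12j\sqrt K\operatorname{tr}(T^{-1}E_k).$$

By (23) and $\sqrt K\,w_{\max}\le\sqrt{r\omega}$, the $w'$-average of the last term is at most $2\delta n$.

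Let $V_k$ be $\operatorname{Cov}(S_k\mid W_k)$ with its eigenvalues capped at $1/\delta$, and let $V=\sum_{\mathcal R}w_k'V_k$. Capping lowers the mean of $\ell$ by at most $\delta n/2$. Since $h(S_k)=0$, concavity and the Gaussian entropy bound give

$$-\mathbb E\ell(V)\le\sum_{\mathcal R}w_k'I(S_k;W_k)+\delta n/2.$$

The $V_k$ are independent, with $\mathbb EV\preceq I$ and $\mathbb E\operatorname{tr}V_k^2\le n/\delta$. Writing $\|\cdot\|_1$ for the trace norm,

$$\mathbb E\operatorname{tr}\ln^+V\le\mathbb E\|V-\mathbb EV\|_1\le\Big(n\sum_{\mathcal R}w_k'^2\,\frac n\delta\Big)^{1/2}\le2\delta n.$$

Moreover, $M_{22}\succeq I+Lw_{\mathcal R}V$, and $(1+L)/(1+Lv)\le\max\{1,1/v\}$ for $v>0$. Lemma 2 therefore gives

$$\ell(\Gamma+L)-\ell(M)\le\tfrac12\operatorname{tr}\ln^+\big((w_{\mathcal R}V)^{-1}\big)\le\delta n-\ell(V)+\tfrac12\operatorname{tr}\ln^+V.$$

Combining these estimates,

$$\mathbb E\ell(M)\ge\mathbb E\ell(\Gamma+L)-\sum_{\mathcal R}w_k'F_k(\theta_0C)-O(\delta)n.\tag{35}$$

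*6) The users in $\mathcal G$ restore this information.* The vector $\Xi=\xi_{\mathcal R}-\mathbb E[\xi_{\mathcal R}\mid W]+G_T$ is independent of $\xi_{\mathcal G}$ and has covariance at most $(r+3)\tilde N$. With $T'=m\varepsilon^2\tilde N$, data processing and Fact 4 give

$$\begin{aligned}I(\xi_{\mathcal G};\xi+G_T\mid W)&\ge I(\xi_{\mathcal G};\xi_{\mathcal G}+\Xi+G_{T'})\\&\ge h(\xi_{\mathcal G}+G_{T'})-\ell\big(T'+(r+3)\tilde N\big)\\&\ge\frac1m\sum_{\mathcal G}F_k(\varepsilon^2\tilde N)-\delta n\\&\ge\sum_{\mathcal R}w_k'F_k(\theta_0C)-7\delta n.\end{aligned}\tag{36}$$

The last step uses the choice of $\mathcal G$ and (32).

Since $h(\xi+G_T\mid W)=I(\xi_{\mathcal G};\xi+G_T\mid W)+h(\xi_{\mathcal R}+G_T\mid W)$, inequalities (34)–(36) yield

$$h(\xi+G_T\mid W)\ge\mathbb E\ell(\Gamma+L)-O(\delta)n.$$

For $s\ge\eta L$, the condition $m\gamma\le\delta\eta$ gives

$$h(U+G_{T_{11}+s}\mid W)\le\mathbb E\ell(\Gamma+s+\operatorname{Cov}X_{\mathcal G})\le\mathbb E\ell(\Gamma+s)+\delta n.$$

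Subtracting and using the conditioning property of (20) proves (30).

## Appendix F: Proofs of Theorem 1 and Corollary 1

Consider a sequence of codes achieving $(R,D)$. Fix $A\subseteq\mathcal N$ and $\mathcal S\subseteq\mathcal K$. Revealing all other inputs and applying Fano's inequality gives

$$nR_A\le I(X_A;X_A+X_{\mathcal S}+Z)+o(n).\tag{37}$$

*Theorem 1.* Let $\beta\in(0,1/2)$ be small. Apply Theorem 4 to all AirFL users, with equal weights, $\eta=\beta^2$, $L=\beta/d$, and MSE bound $(1+\beta)d$. For large $n$, its hypotheses hold if $Pd\le\beta\gamma_0(1,\beta^2)$.

Draw $\Gamma$, and then draw $v$ uniformly from an orthonormal eigenbasis of $\Gamma$. Put

$$\lambda_0=v^\top\Gamma v+L\ge1,\qquad q_i=v^\top\operatorname{Cov}(X_i)v.$$

Then $\mathbb Eq_i\le P_i$. Hadamard's inequality, (16), and (37) give, for large $n$ and simultaneously for all $A$,

$$R_A\le\mathbb E\tfrac12\ln(1+q_A/\lambda_0)+2\beta.$$

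By (15) and $-\ln(1-z)\ge z$,

$$\mathbb E[1/\lambda_0]\le\frac{1+3\beta}{1-\beta^2}\,d.$$

The bound on $\mathbb E\Gamma$ and $1/d\le1+KP$ give $\mathbb E\lambda_0\le(1+2\beta)(1+KP)$.

It remains to restore the AirFL power constraint. If $KP\le\epsilon$, take $\lambda=1$, for which $1/\lambda\le(1+\epsilon)d$. Otherwise, take $\lambda=1+(\lambda_0-1)/s$ with $s=1+2\beta(1+1/\epsilon)$. Then $\mathbb E\lambda\le1+KP$ and $\lambda\ge\lambda_0/s$.

In both cases $\lambda\le\lambda_0$, so the rate bounds remain valid. Taking $\beta$ small in terms of $\epsilon$ gives $R\in\mathcal T_{\epsilon/2}((1+\epsilon)D)$. The remaining slack covers the closure in the definition of $\mathcal C(D)$, proving (9).

*Corollary 1.* The function $f(y)=\frac12\ln(1+y^2)$ vanishes at zero, is convex on $[0,1]$, and is concave afterward. Its least concave majorant on $[0,\infty)$ is therefore $\hat f(y)=\max_{0<\theta\le1}\theta f(y/\theta)$. This majorant is linear up to $\sqrt{x_*}$ and equals $f$ beyond that point.

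Every policy for distortion $(1+\epsilon)D$ satisfies $\mathbb E\sqrt{q_{\mathcal N}/\lambda}\le\sqrt{(1+\epsilon)P_{\mathcal N}d}$ by the Cauchy–Schwarz inequality. Theorem 1 and Jensen's inequality, followed by $\epsilon\to0$, give $\limsup C_{\rm sum}\le\hat f(\sqrt x)$.

For achievability, use $q_i=P_i/\theta$ and $\lambda=\theta/(d-(1+KP)^{-1})$ during a fraction $\theta$ of the block. Use $q_i=0$ and $\lambda=1+KP$ during the rest. This policy is eventually feasible, and its sum rate tends to $\theta f(\sqrt x/\theta)$.

## Appendix G: Proof of Theorem 2

We first find a weighted sum that the code conveys with normalized MSE at most about $1/\Lambda(D)$. The argument uses conditional rate-distortion bounds, as in [5].

Let $U=X_{\mathcal K}$ and $e_k=S_k-\mathbb E[S_k\mid U+Z]$. Define the $K\times K$ matrix $\Omega_{jk}=\mathbb E\langle e_j,e_k\rangle/n$, which satisfies $\Omega\preceq I$. For any $v$ with $v_k=1$,

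$$v^\top\Omega v\ge\frac1n\mathrm{mmse}\big(S_k\mid U+Z,(S_j)_{j\ne k}\big)\ge\frac1{1+P_k}.$$

The last step holds because the observations carry at most $\frac n2\ln(1+P_k)$ nats about $S_k$. Hence $\Omega^{-1}=I+B$ with $B\succeq0$ and $B_{kk}\le P_k$.

Pass to a subsequence along which $B$ converges, and let $B$ now denote the limit. Removing the NOMA signals cannot increase the minimum MSE, so $\mathbf1^\top(I+B)^{-1}\mathbf1\le D$. Put

$$v=(I+B)^{-1}\mathbf1,\qquad a=\sqrt{v^\top Bv},\qquad b=Bv/a.$$

Here $a>0$, since otherwise $v=\mathbf1$ and $D\ge K$. The Cauchy–Schwarz inequality gives $bb^\top\preceq B$, so $b_k^2\le P_k$. Also $v=\mathbf1-ab$, and thus

$$\mathrm{MSE}(a,b)=\|v\|^2+a^2=\mathbf1^\top v\le D.$$

Clip each $b_k$ to $[0,1/a]$, obtaining $b'$. This vector is feasible in (5), so $1+\|b'\|^2\ge\Lambda(D)$. From $\|\mathbf1-ab'\|^2\le K/2$ we get $a^2\|b'\|^2\ge K/12$.

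For $\eta\le1/9$, let $\mathcal S=\{k:\eta\le ab_k\le1/\eta\}$ and $p=\sum_{k\in\mathcal S}b_k^2$. Users with $ab_k<\eta$ contribute at most $K\eta^2$ to $a^2\|b'\|^2$. At most $4\eta^2D\le2K\eta^2$ users have $ab_k>1/\eta$, and each contributes one. Consequently,

$$p\ge(1-36\eta^2)\|b'\|^2>0.$$

The weights $w_k=b_k^2/p$ on $\mathcal S$ have ratio at most $r=\eta^{-4}$. Put $u=(\sqrt{w_k})_{k\in\mathcal S}$. For any $z\in\mathbb R^K$ that agrees with $u$ on $\mathcal S$, revealing the other users gives

$$\frac1n\mathrm{mmse}\Big(\sum_{\mathcal S}\sqrt{w_k}S_k\ \Big|\ X_{\mathcal S}+Z\Big)\le z^\top\Omega z.$$

Minimize over the remaining entries of $z$ and pass to the limit. By the Schur complement formula and $B_{\mathcal{SS}}\succeq p\,uu^\top$, the result is

$$u^\top(I+B_{\mathcal{SS}})^{-1}u\le\frac1{1+p}<\frac1{(1-37\eta^2)\Lambda(D)}=:d_\eta.$$

Theorems 3 and 4 can thus be applied to the users in $\mathcal S$, with MSE bound $d_\eta$, for large $n$. For every $L>0$,

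$$h(X_A+X_{\mathcal S}+Z)\le h(X_A+X_{\mathcal S}+G_{1+L})\le h(X_{\mathcal S}+G_{1+L})+\frac n2\ln(1+P_A/L).$$

Together with (37), this gives

$$R_A\le\tfrac12\ln(1+Ld_\eta)+\tfrac12\ln(1+P_A/L)+c.\tag{38}$$

We may take $c=c_r$ if $P_{\max}\le L$, and $c=\eta$ if $P_{\max}\le\gamma_0(r,\eta)L$.

For part i), take $\eta=1/9$ and $L=P_A+P_{\max}$. Then $r=6561$, $y_r=40$, $c_r=52$, and $d_\eta\le2/\Lambda(D)$. Inequality (38) implies (11), since $52+\ln2<53$.

For part ii), take $L=\sqrt\gamma\,P_A$ with $\sqrt\gamma\le\gamma_0(\eta^{-4},\eta)$. Then $P_{\max}\le\sqrt\gamma L$ and $Ld_\eta\ge1/\sqrt\gamma$. Inequality (38) gives

$$R_A\le\tfrac12\ln(P_Ad_\eta)+\ln(1+\sqrt\gamma)+\eta.$$

Choosing first $\eta$ and then $\gamma$ small proves (12).

## Appendix H: Proof of Corollary 2

The upper bound follows from (11), $\Lambda(D)=1/d$, and the interference-free sum capacity. For the lower bound, SSP attains $\frac12\ln(1+P_{\mathcal N}d)$. When $s=Pd/36$ exceeds one, we also use a lattice scheme in the spirit of [4].

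By Rogers' theorem [18], for every $n$ there is a lattice with packing radius $\sqrt{ns}$ and covering radius at most $3\sqrt{ns}$. Let $\pi$ be its nearest-point map. AirFL user $k$ sends $\pi(\alpha S_k)$, where $\alpha=\sqrt P/2$. The power constraint holds because $\|\pi(x)\|\le2\|x\|$.

The NOMA users use Gaussian codebooks with powers proportional to $P_i$ and total power $q<\min\{P_{\mathcal N},s-1\}$. Then $\|X_{\mathcal N}+Z\|<\sqrt{ns}$ with probability tending to one. On this event $\pi(Y)=X_{\mathcal K}$. Its complement contributes $o(n)$ to $\mathbb E\|\pi(Y)-X_{\mathcal K}\|^2$, because that error is at most $2\|X_{\mathcal N}+Z\|$.

The BS subtracts $\pi(Y)$, decodes messages at any sum rate below $\frac12\ln(1+q)$, and outputs $\hat V=\pi(Y)/\alpha$. The quantization errors are independent and, by symmetry, centered. The MSE is therefore at most $9Ks/\alpha^2+o(1)=D+o(1)$. It follows that

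$$e^{2C_{\rm sum}(D)}\ge\max\big\{1+P_{\mathcal N}d,\ \min\{1+P_{\mathcal N},Pd/36\}\big\}\ge\frac{1+\min\{P_{\mathcal N},(P_{\mathcal N}+P)d\}}{37}.$$

Since $\frac12\ln37<2$, this proves (13).
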